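\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\pr{\mathbf{Pr}}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}
\def\Ot{\widetilde O}
\def\K{\mathcal K}
\def\C{\mathcal C}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Price of Overhearing - Exact QoE Trade-offs in Coded Multicast Streaming near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the trade-off between initial buffering and playback interruption when one server multicasts a stored file of $T$ packets to $N$ users. The users suffer independent erasures with a common probability $\alpha$, and acknowledgments are immediate and public. For every fixed $N$ and $\alpha$, we determine the optimal trade-off over all codes, with its exact constant, as the file grows and the arrival rate approaches the play rate (within $O(T^{-1/2})$, or more slowly from above). The minimum buffer is a quantile of a Brownian last-passage functional in which each change of user is discounted by $1/(1+\alpha)$. An XOR code attains this limit, and the converse covers nonlinear codes. In contrast to the single-user case, received packets cannot be counted as playable buffer, because a lagging user unavoidably overhears data meant for later. When the two rates match, two or more users need asymptotically at least $\sqrt{(1-\epsilon)T}$ buffered packets for interruption probability $\epsilon$, however small the fixed $\alpha>0$ is. With private links, order $\sqrt{\alpha T}$ suffices.
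\end{abstract}

\section{Introduction}

When several wireless users watch the same video, one transmission can serve all of them. They lose different packets, but network coding lets the server make essentially every reception informative to every user. For a file download, sharing the channel therefore costs almost nothing. Streaming asks for more. Packets must be decoded in order and on time, and Quality of user Experience (QoE) depends on how long the users wait before playback and on whether playback later stops.

ParandehGheibi, M\'edard, Shakkottai and Ozdaglar \cite{PMSO} analyzed this trade-off for one receiver. They observed that coding makes packets interchangeable, so that the playback buffer is a counter: packets received minus packets played. For Poisson arrivals, they showed that the required initial buffer is of order $\sqrt T$ when the arrival rate equals the play rate, and is bounded in the file size $T$ when the arrival rate is larger.

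In this paper we turn to multicast, where coding is needed even to reach capacity. We ask: \emph{can a code make every user's buffer behave like such a counter, and if not, how much must the users buffer?}

We answer this for any fixed number $N$ of users with independent erasures of equal probability $\alpha$, immediate public feedback, and a play rate close to capacity. Let $Z_i(t)$ be the number of packets played minus the number received by user $i$. If buffers were counters, an initial buffer of $\max_{i,t}Z_i(t)$ would be enough. We show that the correct quantity is
\begin{equation}\label{intro_L}
\sup\ \sum_{m\ge0}\frac{Z_{i_m}(t_{m+1})-Z_{i_m}(t_m)}{(1+\alpha)^m},
\end{equation}
where the supremum is over finite sequences of times $0=t_0\le t_1\le\cdots$ and users $i_0,i_1,\ldots$. Thus bad periods of \emph{different} users add up, at a discount. Outside an event of vanishing probability, every code fails if the buffer is slightly below (\ref{intro_L}), and a causal XOR code succeeds if it is slightly above. This gives the exact asymptotic trade-off, both when the rates differ by $O(T^{-1/2})$ and for long files played just below capacity. We then compare it with the trade-off for private links. At matched rates the ratio of the buffers always exceeds one, and it is unbounded as erasures become rare. We also find its limit for a large audience.

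The metrics of \cite{PMSO} have been studied further for a single receiver with several servers or paths \cite{POM,Combes}. For multicast with feedback, Durvy et al.\ \cite{Durvy} gave a throughput-optimal, instantly decodable code for two users. Sundararajan et al.\ \cite{SSM} proposed a three-user code for randomly arriving packets, and conjectured that its delay has the single-user order near capacity. Closest to our setting, Li et al.\ \cite{LWL} showed that instantly decodable codes are asymptotically throughput-optimal for stored video with deadlines and at most three users, and Joshi et al.\ \cite{JKW} exhibited a conflict between throughput and smooth delivery for certain two-user policies. Second-order rates for a common message with a single deadline are studied in \cite{TYDP}. These works do not determine the optimal buffer for multicast, even for two users.

We borrow two ideas from the capacity theory of erasure networks. Labelling packets by the users who have overheard them comes from \cite{Wang,GGT}. Our Lemma \ref{leak_lemma} is a sample-path form of the entropy inequality behind the outer bounds of those papers, which is called entropy leakage in \cite{Vahid}. Undiscounted Brownian last-passage functionals arise for queues in series \cite{GW}.

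\section{System Overview}

Suppose that the server repeats each packet until user 1 receives it. User 2 then also obtains the packet with probability
\begin{equation}\label{beta}
\beta=\frac{1-\alpha}{1-\alpha^2}=\frac1{1+\alpha}.
\end{equation}
We will see that no code overhears less. If one user holds $y$ packets' worth of information about the unplayed part of the file, every other user holds at least about $\beta y$. The vector of buffer contents is therefore confined to the cone
\begin{equation}\label{cone}
\K=\{y\in\mathbb R_+^N:\ y_j\ge\beta y_i\ \text{ for all } i,j\}.
\end{equation}
A user that is lucky with its channel cannot run far ahead, since the others would have to spend their receptions on the distant future as well. Some of its receptions must be wasted, and they are missed later when its own channel is bad.

Our code wastes receptions only when the cone forces it to. It delivers the file in blocks of $o(\sqrt T)$ packets. A user's surplus is kept in small \emph{deposits}, which are partly known pieces of later blocks, written so that lagging users overhear as little as possible. A second device lets all users complete a block without any of them receiving a useless packet while waiting for the others.

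\section{System Model and QoE Metrics}

The file consists of $T$ independent packets, each uniform on an alphabet of size $q=2^\ell$, where $\ell\ge1$ is arbitrary. The server holds the file, and each of $N\ge2$ users has buffered its first $D$ packets. In each slot $t=1,2,\ldots$ the server broadcasts one packet. Let $S_i(t)=1$ if user $i$ receives it, and $S_i(t)=0$ if it is erased. These indicators are independent of each other and of the file, with $\pr\{S_i(t)=0\}=\alpha\in(0,1)$. They are announced to everyone at the end of the slot.

A \emph{code} chooses each transmitted packet as an arbitrary function of the file, the past indicators and, possibly, shared randomness. An \emph{XOR code} sends only bitwise sums of file packets. We identify such a sum with its binary coefficient vector.

Playback starts at time zero and consumes $\rho$ packets per slot. It lasts $H=\lceil T/\rho\rceil$ slots. As in \cite{PMSO}, we denote by $R=(1-\alpha)/\rho$ the arrival rate relative to the play rate. At the end of each slot $t\le H$, every user must produce the first
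\[
\pi(t)=\min\{T,\lfloor\rho t\rfloor\}
\]
packets. An \emph{interruption} occurs if some user fails to do so correctly at some time. Let $p(D)$ be the least interruption probability over all codes. It is nonincreasing in $D$. For $0<\epsilon<1$ we seek
\[
D^*(\epsilon)=\min\{D:\ p(D)\le\epsilon\}.
\]
The number of receptions of user $i$ and its deficit are
\[
A_i(t)=\sum_{u\le t}S_i(u),\qquad Z_i(t)=\rho t-A_i(t).
\]

\begin{definition}\label{L_def}
For a path $z$ in $\mathbb R^N$ with $z(0)=0$, the \emph{discounted deficit} is
\begin{equation}\label{L_eq}
L(z)=\sup\sum_{m=0}^{k}\beta^m\big[z_{i_m}(t_{m+1})-z_{i_m}(t_m)\big].
\end{equation}
The supremum is over $k\ge0$, users $i_0,\ldots,i_k$, and times $0=t_0\le\cdots\le t_{k+1}$ in the domain of $z$. We write $L_T$ for the discounted deficit of $(Z(t))_{0\le t\le H}$.
\end{definition}

Clearly
\begin{equation}\label{lip}
|L(z)-L(z')|\le\frac2{1-\beta}\sup_{i,t}|z_i(t)-z_i'(t)|.
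\end{equation}
Restricting (\ref{L_eq}) to $k=0$ gives $\bar L(z)=\sup_{i,t}z_i(t)$. Up to rounding, this is the buffer needed when each user has a private link with retransmissions. It will serve as our benchmark.

\section{Optimal QoE Trade-offs}

We fix $N$ and $\alpha$, and first consider large $T$ with
\begin{equation}\label{regime}
|R-1|\le T^{-1/2}\log T,\qquad D\le T^{1/2}\log T.
\end{equation}
Implied constants depend only on $N$ and $\alpha$, and $\Ot$ also hides a fixed power of $\log T$. Inequalities between vectors hold coordinatewise.

Our first lemma relates $L$ to the cone $\K$. Define
\[
\Pi(y)_i=\min\{y_i,\ (1+\alpha)\min\nolimits_j y_j\}.
\]
The map $\Pi$ is monotone, satisfies $\Pi(y)\le y$, fixes each point of $\K$, and sends $\mathbb R_+^N$ into $\K$. Given a path $z$, a number $x\ge0$ and times $0=\tau_0\le\tau_1\le\cdots$, put
\begin{equation}\label{recursion}
X^0=x\one,\qquad X^r=\Pi\big(X^{r-1}-z(\tau_r)+z(\tau_{r-1})\big),\qquad U^r=x\one-z(\tau_r)-X^r.
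\end{equation}
We think of $X^r$ as the buffer contents and of $U^r$ as the accumulated waste. Note that $U^0=0$ and that $U^r$ is nondecreasing in $r$.

\begin{lemma}\label{path_lemma}
The following hold for every path $z$.
\begin{description}
\item[(a)] Let $Q(t)\in\mathbb R_+^N$, $Q(0)=x\one$ and $\Delta\ge0$. Suppose that for all $i,j$ and $s\le t$,
\[
Q_i(t)\le Q_i(s)-z_i(t)+z_i(s)+\Delta,\qquad \beta Q_i(t)\le Q_j(t)+\Delta.
\]
Then $L(z)\le x+2\Delta/(1-\beta)$.
\item[(b)] Suppose that $L(z)\le x-c$ with $c\ge0$. Then there is a path $Y$ in $\K$ such that $Y\ge c\one$, $Y(0)\le x\one$, and $Y+z$ is nonincreasing. Moreover, $X^r\in\K$ and $X^r\ge c\one$ for all $r$.
\item[(c)] Suppose that $X^s\in\K$ has smallest coordinate $m$, and that $|z_i(\tau_r)-z_i(\tau_s)|\le\omega\le\alpha m/3$ for all $i$ and $s\le r\le s'$. Then $U_i^r-U_i^s\le3\omega$ and $|X_i^r-X_i^s|\le4\omega$ for these $i$ and $r$.
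\end{description}
\end{lemma}

\begin{proof}
\emph{Part (a):} For any sequence in (\ref{L_eq}), with $i_{k+1}$ arbitrary, the hypotheses give
\[
z_{i_m}(t_{m+1})-z_{i_m}(t_m)\le Q_{i_m}(t_m)-\beta Q_{i_{m+1}}(t_{m+1})+2\Delta.
\]
Multiply by $\beta^m$ and sum.

\emph{Part (b):} Let $Y_i(t)-c$ be the supremum in (\ref{L_eq}) over sequences that start at $t_0=t$ with $i_0=i$. Then $Y\ge c\one$ and $Y(0)\le x\one$. Inserting a first interval of length zero shows that $Y_j-c\ge\beta(Y_i-c)$, so $Y\in\K$. Extending the first interval backwards shows that $Y+z$ is nonincreasing. If $X^{r-1}\ge Y(\tau_{r-1})$, then $X^r\ge\Pi(Y(\tau_r))=Y(\tau_r)$. The last claim follows by induction.

\emph{Part (c):} Put $\widetilde X_i^r=\min\{X_i^s,(1+\alpha)m-3\omega\}-z_i(\tau_r)+z_i(\tau_s)$. These numbers lie between $m-\omega$ and $(1+\alpha)m-2\omega\le(1+\alpha)(m-\omega)$. Hence $\widetilde X^r\in\K$, and the same induction gives $X^r\ge\widetilde X^r$. Since $X_i^s\le(1+\alpha)m$, the minimum above is at least $X_i^s-3\omega$. Both bounds follow.
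\end{proof}

Next we show how to write a deposit. Any group of users can be given almost all of a set of packets while every other user learns only the fraction $\beta$.

\begin{lemma}\label{deposit_lemma}
Let $m\le T$. Call the members of a nonempty set of users leaders, and the other users followers. There is a causal rule for sending vectors of $\mathbb F_2^m$ which, with probability $1-O(T^{-3})$, stops within $\Ot(m+1)$ slots and leaves
\[
\dim V_i=\begin{cases}m+\Ot(\sqrt{m+1}),& i\text{ a leader},\\ \beta m+\Ot(\sqrt{m+1}),& i\text{ a follower}.\end{cases}
\]
Here $V_i$ is the span of the vectors received by user $i$.
\end{lemma}

\begin{proof}
For each leader $i$ we maintain a basis of $\mathbb F_2^m$, consisting of the vectors that $i$ has received and of \emph{pending} vectors. A pending vector carries a label $J$, which is a set of followers, and it lies in $V_j$ for all $j\in J$. Initially the $m$ unit vectors are pending with the empty label.

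We run one stage for each set $J$ of followers, in order of increasing size. Stage $J$ continues while every leader has at least $N$ pending vectors labelled $J$. Let $P_i$ be the span of the other basis vectors of leader $i$, and let $V_J=\bigcap_{j\in J}V_j$, with $V_\emptyset=\mathbb F_2^m$. Each $P_i\cap V_J$ has codimension at least $N$ in $V_J$. Since $N2^{-N}<1$, some $u\in V_J$ lies outside every $P_i$. The server sends $u$.

The expansion of $u$ in the basis of leader $i$ involves a pending vector labelled $J$. If $i$ receives $u$, we replace that vector by $u$, as a received vector. If $i$ does not, but a nonempty set $J'$ of followers outside $J$ does, we replace it by $u$, pending with label $J\cup J'$. Otherwise the basis is unchanged.

We claim that a follower $j$ finds $u$ new exactly in the stages with $j\notin J$. Fix a leader $i$, and let $G$ be the span of its received vectors and of its pending vectors whose labels contain $j$. The inclusion $V_j\subseteq G$ holds throughout. Indeed, if $j\in J$, then $u\in V_j\subseteq G$, and an exchange does not alter $G$. If $j\notin J$, no generator of $G$ is removed, and $u$ becomes a generator whenever $j$ receives it. In the latter case $V_j\subseteq G\subseteq P_i$ before the transmission, so $u\notin V_j$. This proves the claim.

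Every reception of a leader is new. By Hoeffding's inequality, the rule thus stops within $n=O(m+\log^2T)$ slots with probability $1-O(T^{-3})$. Now consider the following processes.
\begin{itemize}
\item For two leaders and a label, take the difference between their numbers of pending vectors with that label. By symmetry, this is a martingale.
\item For a leader $i$ and a follower $j$, let $n_{ij}$ count the pending vectors of $i$ whose labels omit $j$. In a slot with $j\notin J$, this count drops by one with probability $1-\alpha^2$, and $\dim V_j$ rises by one with probability $1-\alpha$. In other slots neither changes. By (\ref{beta}), $\dim V_j-\beta(m-n_{ij})$ is a martingale.
\end{itemize}
These martingales start at zero and have bounded increments. By Azuma's inequality, they all stay $O(\sqrt n\log T)$ with probability $1-O(T^{-3})$.

When stage $J$ ends, some leader has fewer than $N$ vectors labelled $J$, so every leader has $O(\sqrt n\log T)$ of them. No vector gets this label afterwards. Hence each leader ends with $O(\sqrt n\log T)$ pending vectors in total. This is the assertion for leaders, and the second martingale gives it for followers.
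\end{proof}

Every $y\in\K$ is a nonnegative combination of vectors that equal $1$ on a nonempty set of users and $\beta$ elsewhere, with coefficients summing to $\max_iy_i$. This is because, for $y\ne0$, the point $y/\max_iy_i$ lies on a face of the cube $[\beta,1]^N$ on which one coordinate equals $1$. Round the coefficients down and apply Lemma \ref{deposit_lemma} to each of them, on disjoint sets of packets. We call this a \emph{deposit with target $y$}. It uses at most $m=\max_iy_i$ packets and gives user $i$ a subspace of dimension $y_i+\Ot(\sqrt{m+1})$.

\begin{theorem}\label{ach_thm}
\emph{[Achievability]} Assume (\ref{regime}), and let $W=\lceil T^{2/5}\rceil$. There is an XOR code for which
\[
\pr\{\text{an interruption occurs and } L_T\le D-3W\}=O(1/T).
\]
\end{theorem}

\begin{proof}
We may assume $D\ge3W$. Put $x=D-2W$ and $M=\lceil T^{1/6}\rceil$. Divide the unbuffered part of the file, padded with dummy packets, into blocks $1,2,\ldots$ of $W$ packets. In each block, set aside $\lfloor W/4\rfloor$ packets as \emph{seeds} and another $\lfloor W/4\rfloor$ for a deposit. The code works in rounds. Round $r$ ends at the time $\tau_r$ when all users have decoded block $r$. Define $X^r$ and $U^r$ by (\ref{recursion}) with $z=Z$.

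\emph{Form of the transmissions.} Let $E_c$ be the coefficient space of block $c$. User $i$ keeps a subspace $V_{i,c}\subseteq E_c$, initially zero. We maintain the following during round $r$. User $i$ knows all earlier blocks and the sums in $V_{i,r}$. For each $c>r$ and $u\in V_{i,c}$, it knows the sum $u+v_i(u)$, for some publicly known $v_i(u)\in E_r$. We call $\nu_i=W-\dim V_{i,r}$ its \emph{need}.

Each transmission in round $r$ has the form $u+v$, where $v\in E_r$ and $u\in E_c$ for some $c>r$. Say that user $i$ is \emph{covered} if $u\in V_{i,c}$. On reception, an uncovered user adds $u$ to $V_{i,c}$. A covered user cancels $u$ and adds $v-v_i(u)$ to $V_{i,r}$. Given $u$, the server chooses $v$ outside the cosets $v_i(u)+V_{i,r}$ of all covered users. This is possible if all covered users have need at least $N$. It is also possible if only one user is covered and its need is positive.

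With this choice, every reception increases $\sum_c\dim V_{i,c}$ by exactly one. Once all needs are zero, everyone can cancel the terms $v_i(u)$, so the stated properties pass to the next round.

\emph{The code.} Round $r$ has five steps. The server gives up if a step cannot be carried out.
\begin{enumerate}
\item If $r\ge2$, each user $i$ discards $\lfloor U_i^{r-1}\rfloor-\lfloor U_i^{r-2}\rfloor$ dimensions of $V_{i,r}$, by a fixed public rule.
\item The server chooses the vectors $u$ so as to write a deposit with target $X^{r-1}/M$ in block $r+M$.
\item It sends each seed of block $r+1$ once, as $u$. No user is covered.
\item It uses $u=0$ for as long as every need is at least $N$.
\item For $j=1,\ldots,N$ in turn, while $\nu_j>0$, it takes for $u$ a seed of block $r+1$ that only user $j$ holds, a different one in each slot.
\end{enumerate}
In Step 5 only user $j$ is covered. It completes block $r$ while all the others gain seeds.

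\emph{A typical event.} Let $\mathcal E$ be the following event. In every interval of $n$ slots within $[1,2H]$, the count of each of the $2^N$ reception patterns is within $\sqrt n\log T$ of its mean. In addition, every use of Lemma \ref{deposit_lemma} in a round started by time $H$ has the outcome stated there. There are $O(T)$ such uses, each beginning at a stopping time. Together with Hoeffding's inequality, this gives $\pr\{\mathcal E\}=1-O(1/T)$. On $\mathcal E$, by (\ref{regime}),
\begin{equation}\label{osc}
|Z_i(t)-Z_i(s)|=\Ot(\sqrt{t-s}),\qquad 0\le s\le t\le2H.
\end{equation}

Assume from now on that $\mathcal E$ holds and $L_T\le x-W$. We show by induction that every round $r$ with $\tau_{r-1}\le H$ is completed. A user gains at most $2W$ dimensions in a round, one per reception, so no round runs for more than $3W/(1-\alpha)$ slots.

\emph{Steps 1 to 4.} By Lemma \ref{path_lemma}(b) and (\ref{osc}), for $s<r$ we have $X^s\in\K$ and
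\[
W\le X_i^s\le x-Z_i(\tau_s)=\Ot(T^{1/2}).
\]
Over $M$ consecutive rounds, $Z$ varies by $\Ot(\sqrt{MW})=O(T^{1/3})=o(W)$. Lemma \ref{path_lemma}(c) therefore gives
\begin{equation}\label{slow}
|X_i^{r-1}-X_i^s|+|U_i^{r-1}-U_i^s|=O(T^{1/3}),\qquad \max\{0,r-M\}\le s<r.
\end{equation}
Step 1 is thus possible, since each user received $\Omega(W)$ seeds of block $r$ in the previous round. The target in Step 2 is $\Ot(T^{1/3})$, so the deposit fits into its area and takes $\Ot(T^{1/3})$ slots. Each need is at least $W/2$ when the round starts, and so stays above $N$ during Step 2. Steps 3 and 4 are always possible.

\emph{Step 5.} Consider a time $t$ in round $r$ after Step 2. Let $\sigma_i$ be the number of seeds of block $r+1$ held by user $i$, and $b_i$ its total dimension in the deposits of blocks $r+1,\ldots,r+M$. Counting dimensions,
\begin{equation}\label{count}
A_i(t)-\lfloor U_i^{r-1}\rfloor=rW-\nu_i+\sigma_i+b_i.
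\end{equation}
By (\ref{recursion}) and (\ref{osc}), the left side is $\rho t-x+X_i^{r-1}+\Ot(\sqrt W)$. There are $\min\{r,M\}$ deposits in $b_i$, each within $\Ot(T^{1/6})$ of its target. Put $\gamma_r=\min\{r,M\}/M$. Then (\ref{slow}) gives $b_i=\gamma_rX_i^{r-1}+\Ot(T^{1/3})$. If $\gamma_r<1$, it also gives $X_i^{r-1}=x+O(T^{1/3})$. In either case (\ref{count}) becomes
\begin{equation}\label{need}
\nu_i=rW+\gamma_rx-\rho t+\sigma_i+\Ot(T^{1/3}).
\end{equation}

At the end of Step 4 we have $\sigma_i=(1-\alpha)W/4+\Ot(\sqrt W)$ for all $i$, and some need is below $N$. By (\ref{need}), \emph{all} needs are then $\Ot(T^{1/3})$. So each user finishes within $\Ot(T^{1/3})$ slots of Step 5. On $\mathcal E$, Step 3 left each user with at least $(1-\alpha)\alpha^{N-1}W/5$ seeds that nobody else holds. This supply is sufficient, and the round is completed.

\emph{Deadlines.} At $t=\tau_r$ we have $\nu_i=0$ and $\sigma_i\le W/4$. Hence (\ref{need}) gives
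\[
\rho\tau_r\le(r+1)W+x=D+(r-1)W.
\]
All users know the first $D+(r-1)W$ packets from time $\tau_{r-1}$ on. Therefore no interruption occurs in $[\tau_{r-1},\tau_r]$. These intervals cover $[0,H]$.
\end{proof}

For the converse we need a notion of buffer content that applies to nonlinear codes. Fix a deterministic code. For a set $J$ of users, let $S_J(u)=\max_{j\in J}S_j(u)$. Let $\C_J(k,t)$ be the set of files that agree with the true file in the first $k$ packets and that, under the realized erasures, would produce the same transmissions in all slots $u\le t$ with $S_J(u)=1$. Given the erasures, the first $k$ packets and the receptions of $J$ up to time $t$, the file is uniform on $\C_J(k,t)$. Define
\[
I_J(k,t)=T-k-\log_q|\C_J(k,t)|.
\]
This measures what $J$ knows beyond packet $k$. It is nonnegative and nondecreasing in $J$ on every sample path. Below, $\lambda=\log^2T$.

\begin{lemma}\label{leak_lemma}
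Assume (\ref{regime}), and let $0<\eta\le1$. With probability $1-O(1/T)$, for all users $i,j$, all $k\le T$ and all $t\le H$,
\[
I_i(k,t)\le(1+\alpha+\eta)I_j(k,t)+\lambda+\frac{4\lambda^2}{\eta(1-\alpha)}.
\]
\end{lemma}

\begin{proof}
Fix $i\ne j$, $k$ and $t$, and write $ij$ for $\{i,j\}$. Let $\xi_u$ be the packet sent in slot $u$. Let $P_{J,u}$ be the law of that packet for a file drawn uniformly from $\C_J(k,u-1)$, and put $g_J(u)=-\log_qP_{J,u}(\xi_u)\ge0$. Then
\[
I_J(k,t)=\sum_{u\le t}S_J(u)g_J(u).
\]

Consider the filtration generated by the first $k$ packets, the erasures, and the receptions of $i$ and $j$. Given the past, $\xi_u$ has law $P_{ij,u}$ and is independent of the erasures in slot $u$, and $P_{j,u}$ is known. Hence
\[
\prod_{u\le t}\Big(\frac{P_{j,u}(\xi_u)}{P_{ij,u}(\xi_u)}\Big)^{S_{ij}(u)}
\]
is a nonnegative supermartingale starting at one. By Markov's inequality, except with probability $2^{-\lambda}$,
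\begin{equation}\label{leak1}
I_i(k,t)\le I_{ij}(k,t)\le\sum_{u\le t}S_{ij}(u)g_j(u)+\lambda.
\end{equation}

Now condition on the whole file instead. Then $g_j(u)$ is determined by the erasures before slot $u$. The variable $\zeta_u=S_{ij}(u)-(1+\alpha+\eta)S_j(u)$ has mean $-\eta(1-\alpha)$, and $|\zeta_u|\le2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{a\zeta_u}\le1$ whenever $0\le a\le a_0=\eta(1-\alpha)/4$. So
\[
\exp\Big(\frac{a_0}\lambda\sum_{u\le t}\min\{g_j(u),\lambda\}\,\zeta_u\Big)
\]
is also a supermartingale. Except with probability $e^{-\lambda}$,
\begin{equation}\label{leak2}
\sum_{u\le t}\min\{g_j(u),\lambda\}\,\zeta_u\le\lambda^2/a_0.
\end{equation}

Finally, without the conditioning, $\pr\{g_j(u)>\lambda\}\le q\cdot q^{-\lambda}\le2^{1-\lambda}$, so the truncation may be removed. Combine (\ref{leak1}) and (\ref{leak2}), and take a union bound over the polynomially many choices of $i,j,k,t,u$.
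\end{proof}

\begin{theorem}\label{conv_thm}
\emph{[Converse]} Assume (\ref{regime}). For every code,
\[
\pr\{\text{no interruption occurs and } L_T>D+T^{1/3}\}=O(1/T).
\]
\end{theorem}

\begin{proof}
By conditioning on the shared randomness, we may take the code to be deterministic. Let $k(t)=\max\{D,\pi(t)\}$, and define
\[
Q_i(t)=I_i(k(t),t)+k(t)-\pi(t).
\]
Then $Q(t)\ge0$ and $Q(0)=D\one$. We verify the hypotheses of Lemma \ref{path_lemma}(a).

Fix $i$ and $s\le t$, and condition on all erasures. The receptions in $(s,t]$ split $\C_i(k(s),s)$ into at most $q^{A_i(t)-A_i(s)}$ classes. Those of relative size below $q^{-A_i(t)+A_i(s)-\lambda}$ have total probability at most $2^{-\lambda}$. Outside this event,
\begin{equation}\label{gain}
I_i(k(s),t)\le I_i(k(s),s)+A_i(t)-A_i(s)+\lambda.
\end{equation}

Since $k(s)\ge D$, the estimate of the first $k(t)$ packets made by user $i$ at time $t$ is the same for all files in $\C_i(k(s),t)$. Its conditional probability of being correct is the fraction of these files that agree with it. When it is correct, that fraction is $|\C_i(k(t),t)|/|\C_i(k(s),t)|$. So the probability that it is correct while this ratio is below $q^{-\lambda}$ is at most $2^{-\lambda}$. Outside this event, a correct estimate implies
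\begin{equation}\label{spend}
I_i(k(t),t)\le I_i(k(s),t)-k(t)+k(s)+\lambda.
\end{equation}

Now exclude these events for all $i,s,t$, together with the failure of (\ref{osc}) and of Lemma \ref{leak_lemma} for $\eta=T^{-1/4}$. The excluded probability is $O(1/T)$. Suppose that no interruption occurs. Since $0\le\rho t-\pi(t)<1$, (\ref{gain}) and (\ref{spend}) give
\[
Q_i(t)\le Q_i(s)-Z_i(t)+Z_i(s)+2\lambda+1.
\]
Taking $s=0$ shows that $Q_i(t)=\Ot(T^{1/2})$. The term $k(t)-\pi(t)$ is nonnegative and common to all users, so Lemma \ref{leak_lemma} yields
\[
Q_i(t)\le(1+\alpha)Q_j(t)+\Ot(T^{1/4}).
\]
By Lemma \ref{path_lemma}(a), $L_T\le D+\Ot(T^{1/4})\le D+T^{1/3}$.
\end{proof}

The two theorems match on individual erasure patterns, up to $O(T^{2/5})$ packets. Although $L_T$ depends on the whole pattern, the code of Theorem \ref{ach_thm} attains it causally.

We now pass to the limit. Let $B$ be a standard Brownian motion in $\mathbb R^N$, and define
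\[
\mathcal L_\mu=L\big((B(t)-\mu t\one)_{0\le t\le1}\big)\quad(\mu\in\mathbb R),\qquad
\mathcal L_*=L\big((B(t)-t\one)_{t\ge0}\big).
\]
Let $x_\mu(\epsilon)=\min\{x:\pr\{\mathcal L_\mu>x\}\le\epsilon\}$, and define $x_*(\epsilon)$ from $\mathcal L_*$ in the same way.

\begin{lemma}\label{reg_lemma}
For $0<\eta<1$ there is a constant $C$, depending only on $\eta$ and $\alpha$, such that
\begin{equation}\label{tail}
\pr\{(1-\beta)\mathcal L_*>x\}\le CNe^{-2(1-\eta)x}.
\end{equation}
Moreover, $\pr\{\mathcal L_\mu\ge x\}<\epsilon$ for all $x>x_\mu(\epsilon)$, and likewise for $\mathcal L_*$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{main_thm}
\emph{[Exact trade-off]} Fix $N\ge2$ and $\alpha,\epsilon\in(0,1)$.
\begin{description}
\item[(a)] If $T\to\infty$ and $(R-1)\sqrt{T/\alpha}\to\mu\in\mathbb R$, then
\[
\frac{D^*(\epsilon)}{\sqrt{\alpha T}}\to x_\mu(\epsilon).
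\]
\item[(b)] If $R\downarrow1$ and $(R-1)^2T\to\infty$, then
\[
\frac{R-1}\alpha\,D^*(\epsilon)\to x_*(\epsilon).
\]
\end{description}
Both limits are attained by XOR codes.
\end{theorem}

\begin{proof}
\emph{Part (a):} The coordinates of $Z(H)$ are independent, with mean $T(1-R)+O(1)$ and variance $\alpha RT+O(1)$. By Donsker's theorem and (\ref{lip}), $L_T/\sqrt{\alpha T}$ converges in law to $\mathcal L_\mu$. If $D/\sqrt{\alpha T}\to x$, Theorems \ref{ach_thm} and \ref{conv_thm} give
\begin{equation}\label{sandwich}
\pr\{\mathcal L_\mu>x\}\le\liminf p(D)\le\limsup p(D)\le\pr\{\mathcal L_\mu\ge x\}.
\end{equation}
The left side exceeds $\epsilon$ for $x<x_\mu(\epsilon)$. By Lemma \ref{reg_lemma}, the right side is below $\epsilon$ for $x>x_\mu(\epsilon)$.

\emph{Part (b):} Let $\delta=R-1$, $D=\lceil x\alpha/\delta\rceil$ and $T_0=\lfloor\mu^2\alpha/\delta^2\rfloor$, where $\mu$ is a large constant. By Brownian scaling, $\mu\mathcal L_\mu$ has the law of the discounted deficit of $B(t)-t\one$ on $[0,\mu^2]$. The latter increases to $\mathcal L_*$ as $\mu\to\infty$.

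A code for the file yields a randomized code for its first $T_0$ packets. So (\ref{sandwich}) gives $\liminf p(D)\ge\pr\{\mu\mathcal L_\mu>x\}$. If $x<x_*(\epsilon)$, this exceeds $\epsilon$ for large $\mu$.

Now let $x>x_*(\epsilon)$, and choose $\eta>0$ with $(1-\eta)x>x_*(\epsilon)$. We run codes from Theorem \ref{ach_thm} one after another. Code $k$ has parameters $(T_k,D_k,R_k)$, where $D_0=D$, $R_0=1+(1-\eta)\delta$, and for $k\ge1$,
\[
T_k=2^kT_0,\qquad D_k=\big\lfloor\min\{\eta\delta T_k/8,\ \sqrt{T_k}\log T_k\}\big\rfloor,\qquad R_k=1.
\]
Code $k$ carries the next $T_k-D_k$ packets of the file, padded if necessary. For $k\ge1$ its buffered packets are dummies.

Call the number of packets delivered so far, including the first $D$, minus $\rho t$ the \emph{lead}. Suppose that code $k$ starts with lead at least $D_k$ and succeeds. It is designed for a play rate above $\rho$, so the actual playback is not interrupted. For small $\delta$, it ends with lead at least
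\[
T_k(1-R_k/R)-1\ge\eta\delta T_k/2-1\ge D_{k+1}.
\]
It is therefore enough that all the codes succeed.

As $\delta\to0$, the failure probability of code $0$ has upper limit at most
\[
\pr\{\mu\mathcal L_{(1-\eta)\mu}\ge x\}\le\pr\{\mathcal L_*\ge(1-\eta)x\}<\epsilon.
\]
For $k\ge1$ and small $\delta$ we have $3\lceil T_k^{2/5}\rceil\le D_k/2$. By Theorem \ref{ach_thm}, (\ref{lip}) and Azuma's maximal inequality, code $k$ fails with probability at most $2Ne^{-cD_k^2/T_k}+O(1/T_k)$, for a constant $c>0$. The sum over $k\ge1$ has upper limit at most $2N\sum_{k\ge1}e^{-c'\eta^2\mu^22^k}$, where $c'>0$ does not depend on $\mu$. This is arbitrarily small for large $\mu$.
\end{proof}

Finally, we compare multicast with private links. Let $\bar x_\mu(\epsilon)$ and $\bar x_*(\epsilon)$ be the quantiles obtained when $L$ is replaced by the benchmark $\bar L$. The standard laws of Brownian maxima give
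\begin{equation}\label{bench}
\bar x_0(\epsilon)=\Phi^{-1}\Big(\frac{1+(1-\epsilon)^{1/N}}2\Big),\qquad
\bar x_*(\epsilon)=-\frac12\log\big(1-(1-\epsilon)^{1/N}\big),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\begin{corollary}\label{price_cor}
Let $N\ge2$ and $\alpha,\epsilon\in(0,1)$.
\begin{description}
\item[(a)] For every $\mu\in\mathbb R$, we have $x_\mu(\epsilon)>\bar x_\mu(\epsilon)$.
\item[(b)] For two users, $\E[\mathcal L_0^{-2}]=\alpha$. Consequently, for $R=1$ and every $N\ge2$,
\[
\lim_{T\to\infty}\frac{D^*(\epsilon)}{\sqrt T}\ge\sqrt{1-\epsilon}.
\]
For $N=2$, the limit on the left tends to $1$ as $\alpha\to0$.
\item[(c)] As $N\to\infty$ with $\alpha$ and $\epsilon$ fixed,
\[
\frac{x_0(\epsilon)}{\bar x_0(\epsilon)}\to\frac{1+\alpha}{\sqrt{\alpha(2+\alpha)}},\qquad
\frac{x_*(\epsilon)}{\bar x_*(\epsilon)}\to\frac{1+\alpha}\alpha.
\]
\end{description}
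\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

\section{Numerical Results}

Table \ref{tab} evaluates (\ref{bench}) and Corollary \ref{price_cor}; no simulation is involved. Sharing is most costly, in relative terms, on good channels. With one percent erasures, matched rates and $\epsilon=0.01$, two users already need more than $3.5$ times the buffer that private links require.

\begin{table}[htbp]
\centering
\caption{Limiting buffer sizes and ratios for $\epsilon=0.01$.}\label{tab}
\begin{tabular}{lccc}
\hline
Erasure probability $\alpha$ & $0.01$ & $0.1$ & $0.5$\\
\hline
Buffer$/\sqrt T$ for two private links, $R=1$ & $0.28$ & $0.89$ & $1.98$\\
Lower bound on $D^*/\sqrt T$ for two multicast users, $R=1$ & $0.99$ & $0.99$ & $1.98$\\
Ratio to private links as $N\to\infty$, $R=1$ & $7.12$ & $2.40$ & $1.34$\\
Ratio to private links as $N\to\infty$, long files & $101$ & $11$ & $3$\\
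\hline
\end{tabular}
\end{table}

In all entries the limit of Theorem \ref{main_thm} is taken first. Our code relies on packets heard by exactly one user, so its guarantee takes effect only for very long files when $\alpha^{N-1}$ is small.

\section{Conclusions}

We determined the optimal trade-off between initial buffering and interruption probability near capacity, for multicast with feedback to any fixed number of users with independent, equally likely erasures. The single-user scalings $\sqrt T$ and $1/(R-1)$ survive, but the description of each buffer as a separate counter does not. Overhearing confines the buffers to a cone, and the cost of staying in that cone is the discounted deficit. No code avoids this cost, and XOR coding incurs no other to leading order.

Our analysis treats an interruption of any user as a failure and assumes immediate feedback. Separate targets for the users, correlated erasures, and an audience that grows with the file size remain to be studied.

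\appendix

\noindent\textbf{Proof of Lemma \ref{reg_lemma}}:
Define
\[
G=\max_i\sup_{0\le s\le t}\big[B_i(t)-B_i(s)-(1-\eta)(t-s)-\eta(1-\beta)s\big]\ge0.
\]
For $z(t)=B(t)-t\one$, the $m$th bracket in (\ref{L_eq}) is at most $G-\eta(t_{m+1}-t_m)+\eta(1-\beta)t_m$. Writing $t_m$ as a sum of earlier interval lengths shows that $(1-\beta)\sum_m\beta^mt_m\le\sum_m\beta^m(t_{m+1}-t_m)$. Hence $(1-\beta)\mathcal L_*\le G$.

Let $Y(t)=B_i(t)-(1-\eta)t$. For $s\in[n,n+1]$ and $t\ge s$, the increment $Y(t)-Y(s)$ is at most the oscillation of $Y$ on $[n,n+1]$ plus $\sup_{t'\ge n+1}(Y(t')-Y(n+1))$. The first term has all exponential moments. The second is independent of it and exponential with rate $2(1-\eta)$. So these values of $s$ contribute at most $C'e^{-2(1-\eta)(x+\eta(1-\beta)n)}$ to $\pr\{G>x\}$. Summing over $n$ and $i$ gives (\ref{tail}).

Let $F$ be the distribution function of $\mathcal L_\mu$ or $\mathcal L_*$. Both variables are finite, by (\ref{lip}) and (\ref{tail}). Both are unbounded, since $L\ge\bar L$. They are convex functions of $B$, and Gaussian measures are log-concave \cite{Borell}, so $\log F$ is concave. If $F$ were constant and positive on an interval, it would stay constant from there on. This contradicts $F<1$ and $F(\infty)=1$. Thus $F$ is strictly increasing where it is positive, which proves the last assertion. \qed

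\medskip
\noindent\textbf{Proof of Corollary \ref{price_cor}}:
\emph{Part (a):} Let $x=\bar x_\mu(\epsilon)>0$. Brownian maxima have continuous laws, so the benchmark exceeds $x$ with probability exactly $\epsilon$. Consider the set of continuous paths with $\bar L(z)<x<L(z)$, which is open. To see that it is nonempty, let $z_1$ rise to $0.9x$ on $[0,\frac12]$ and stay there. Let $z_2$ fall to $-x$ on $[0,\frac12]$ and return to $0$ on $[\frac12,1]$, and let the other coordinates vanish. Then $L(z)\ge(0.9+\beta)x>x$. Brownian motion with drift has full support, so $\pr\{\mathcal L_\mu>x\}>\epsilon$.

\emph{Part (b):} Let $N=2$, $\kappa=1+\alpha$ and $x=\alpha^{-1/2}$. We use the process $X=x\one-B-U$ in the wedge $\K$, where $U_i$ is continuous, nondecreasing, starts at zero, and increases only when $X_i=\kappa X_j$ for $j\ne i$. We stop it at the time $\theta$ when it reaches the origin. This is an obliquely reflected Brownian motion of the kind studied in \cite{VW}.

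It can be built in phases. In a phase for the face $X_i=\kappa X_j$, the term $U_j$ is constant, and $U_i$ is the smallest nondecreasing continuation with
\[
U_i\ge x-B_i-\kappa(x-B_j-U_j).
\]
The phase ends when the other face is reached. Phases can accumulate in finite time only at the origin. The right side above increases with $U_j$. So, by induction on the phases, $U\le U'$ up to time $\theta$ for every nondecreasing $U'\ge0$ that keeps $x\one-B-U'$ in $\K$.

Let $L^t$ be the discounted deficit of $B$ on $[0,t]$. If $\theta>t$, then $L^t\le x$ by Lemma \ref{path_lemma}(a). If $L^t<x$, then $X$ dominates the path $Y$ of Lemma \ref{path_lemma}(b) with $c=x-L^t>0$, and hence $\theta>t$. Since $L^t$ has the law of $\sqrt t\,\mathcal L_0$, we conclude that $\theta$ has the law of $1/(\alpha\mathcal L_0^2)$.

Consider $f(y)=2\kappa y_1y_2-y_1^2-y_2^2$. It is nonnegative on $\K$, its Laplacian is $-4$, and $f(x\one)=2$. Also $\partial_if=0$ on the face where $U_i$ increases. It\^o's formula gives
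\begin{equation}\label{ito}
f(X(t\wedge\theta))=2-2(t\wedge\theta)+\mathcal M(t\wedge\theta),\qquad \mathcal M(t)=-\int_0^t\nabla f(X)\cdot dB.
\end{equation}
Since $0\le X_i\le x+|B_i|$, the stopped process $\mathcal M$ is a martingale. Taking expectations shows that $\E\theta\le1$. By Doob's inequality, $\sup_{t\le\theta}|B(t)|^2$ is then integrable. Dominated convergence in (\ref{ito}) gives $\E\theta=1$, that is, $\E[\mathcal L_0^{-2}]=\alpha$.

By Markov's inequality, $1-\epsilon\le\pr\{\mathcal L_0\le x_0(\epsilon)\}\le\alpha x_0(\epsilon)^2$. Adding users can only increase $\mathcal L_0$, so Theorem \ref{main_thm}(a) gives the lower bound for all $N\ge2$.

For the last claim, note that $|\partial_if(y)|\le2(\kappa^2-1)y_i\le6\alpha y_i$ on $\K$. As $x^2=1/\alpha$, we get $\E[\mathcal M(n\wedge\theta)^2]\to0$ as $\alpha\to0$, for each fixed $n$. Also $\pr\{\theta>n\}\le1/n$. By (\ref{ito}), $\theta=1+\mathcal M(\theta)/2\to1$ in probability. Hence $\sqrt\alpha\,\mathcal L_0\to1$ in probability, and $\sqrt\alpha\,x_0(\epsilon)\to1$.

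\emph{Part (c):} By (\ref{bench}), $\bar x_0(\epsilon)\sim\sqrt{2\log N}$ and $\bar x_*(\epsilon)\sim\frac12\log N$. It suffices to prove that, in probability,
\[
\frac{\mathcal L_0}{\sqrt{2\log N}}\to\frac1{\sqrt{1-\beta^2}},\qquad \frac{2\mathcal L_*}{\log N}\to\frac1{1-\beta}.
\]

On a given interval of length $h$, the largest of the $N$ Brownian increments is $(1+o(1))\sqrt{2h\log N}$ in probability. Take $k$ consecutive intervals, and choose this user in each. For $\mathcal L_0$ use the lengths $h_m=(1-\beta^2)\beta^{2m}$, and for $\mathcal L_*$ use $h_m=\frac12\log N$. Letting $k$ grow gives both lower bounds.

The upper bound for $\mathcal L_*$ follows from (\ref{tail}). For $\mathcal L_0$, fix $\eta>0$. Consider the closed set of continuous functions $g$ on $[0,1]$, with $g(0)=0$, such that $g(t)-g(s)\ge\sqrt{t-s}+\eta$ for some $s\le t$. By the Cauchy--Schwarz inequality, the energy $\frac12\int\dot g^2$ is at least $(1+\eta)^2/2$ on this set. By Schilder's theorem \cite{DZ}, $B_i/\sqrt{2\log N}$ lies in it with probability at most $N^{-(1+\eta)^2+o(1)}$. With probability tending to one no coordinate does, and then
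\[
\frac{\mathcal L_0}{\sqrt{2\log N}}\le\sup_{\sum h_m\le1}\sum_m\beta^m\big(\sqrt{h_m}+\eta\big)\le\frac1{\sqrt{1-\beta^2}}+\frac\eta{1-\beta}.
\]
Since $\eta$ is arbitrary, the proof is complete. \qed

\end{document}
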